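\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\accu}{\mathrm{accu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\left\|#1\right\|_{L^2}}
\allowdisplaybreaks

\title{Dimension-Free Byzantine Resilience with Local Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the error that Byzantine clients cause in federated learning can be independent of the dimension $d$ when the clients run stochastic gradient descent (SGD) locally between synchronizations. High-dimensional outlier filters need honest updates whose covariance has a small operator norm. Local iterations pass the gradient noise through a nonlinear map, and existing analyses control the outcome by the total variance, which can be $d$ times larger.

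We determine the worst-case operator norm up to logarithmic factors. For smooth losses, and noise that is sub-Gaussian relative to its covariance, local iterations at the usual step-size inflate it by a factor $\widetilde\Theta(1+d/n)$, where $n$ is the number of samples that a client uses in a round. The filtering error in the algorithm of Data and Diggavi is therefore dimension-free once $n$ and the number of participating clients are nearly linear in $d$. When $n\ll d$, no aggregation rule has this property. For strongly-convex losses, the upper bound extends to rounds of any length.

The main tool is a new strong approximation theorem of Koml\'os--Major--Tusn\'ady type. A random walk with $n$ isotropic sub-Gaussian steps in $\R^d$ can be coupled to a Gaussian walk with mean-square error $O(d\log^4n)$ at every time. In particular, the Wasserstein central limit theorem holds for all such vectors at the optimal rate $\widetilde O(\sqrt{d/n})$, in place of $d/\sqrt n$.
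\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL) \cite{McMahan17}, a server trains a model on data that remain with its clients. Communication is expensive, so a client takes many SGD steps before it reports to the server. Some clients may be Byzantine, so the server has to aggregate the reports robustly. The model has many parameters, so the harm done by those clients should not grow with the dimension. This paper is about whether the first requirement is compatible with the other two.

There are $R$ clients. Client $r$ draws independent samples from its own distribution $\mathcal D_r$, and the task is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x):=\frac1R\sum_{r=1}^RF_r(x),\qquad F_r(x):=\E_{z\sim\mathcal D_r}f(x;z).
\end{equation}
Suppose that a stochastic gradient has variance $\sigma^2$ in each direction, and so total variance $\sigma^2d$. If an $\eps$ fraction of the reported gradients are corrupt, the guarantees for rules such as the geometric median scale with the total variance. A spectral filter \cite{DKKLMS16,SCV18} limits the squared error due to corruption to $O(\eps\sigma^2)$, because it depends only on the largest eigenvalue of the covariance.

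Local iterations endanger this gain. From the second step on, a client evaluates its gradient at a point that the earlier noise has displaced in all $d$ directions. A smooth loss can collect these displacements into a single direction, and the adversary can then hide in that direction. We determine how large this effect can be.

\subsection{Related Work}

Data and Diggavi \cite{DD20} combined local iterations and client sampling with the filter of Steinhardt et al.\ \cite{SCV18}. Their analysis rests on a matrix concentration bound for the gradients that a client accumulates over $H$ local steps with mini-batch size $b$. Their assumptions are weaker than ours, but their proof bounds the variance in a direction by the total variance. In our notation it gives $H^2\sigma^2d/b$, so the filter brings no gain in the dimension. Allouah et al.\ \cite{Allouah24} obtained an error that decreases with $H$, again in terms of the total variance.

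The dimension-free guarantees that we know of \cite{Yin19,Zhu23,Gaucher26} concern gradients evaluated at a model common to all clients. They extend to local iterations by linearization if the step-size is reduced by a factor $\sqrt d$, which in effect turns the method into mini-batch SGD. Yin et al.\ \cite{Yin18} gave a one-round algorithm for quadratic losses, with a corruption term that grows with $d$.

Our proof goes through Gaussian approximation. For a normalized sum of $n$ isotropic sub-Gaussian vectors, the best bounds we know on the Wasserstein distance $W_2$ from the Gaussian are of order $d/\sqrt n$ \cite{Zhai18,EMZ20,Bonis20}. They give dimension-free concentration only when $n\gtrsim d^2$. The rate $\sqrt{d/n}$ is known under a Poincar\'e inequality \cite{CFP19}, which already contains the concentration that we have to prove. We also need to approximate a whole path, as Koml\'os, Major and Tusn\'ady did for $d=1$ \cite{KMT75}. The multivariate versions that we know lose a higher power of $d$ \cite{Zaitsev98} or a power of $n$ \cite{MS23}.

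We build on two recent results. A sub-Gaussian vector is dominated by a Gaussian in the convex order, as van Handel \cite{vH25} showed using an argument of Liu. Hua, Song and Tudose \cite{HST26}, in their solution of Talagrand's convexity problem, showed that such a vector can be completed to a Gaussian by conditionally log-concave noise. We also use the martingale embedding method of \cite{EMZ20} and the dyadic scheme of \cite{KMT75}. The idea of smoothing a summand with those already made Gaussian appears in \cite{Zhai18}.

\subsection{Our Contributions}

Let $\eta$ be the step-size and $L$ the smoothness constant. Put $n=bH$ and $\theta=\eta L(H-1)$. The step-size $\eta=1/(8HL)$ of \cite{DD20} makes $\theta$ a constant when $H\ge2$.

For $\theta\le1$, we show that the worst-case variance of an accumulated gradient in a direction is, up to logarithmic factors,
\begin{equation}\label{eq:informal}
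\frac{H\sigma^2}{b}\Big(1+\theta^2\,\frac dn\Big).
\end{equation}
Theorem~\ref{thm:main} is the upper bound, and it needs no convexity and no continuity of the Hessian. Linearization gives only $1+\theta^2d$ for the factor in parentheses. For $n\gtrsim d$, the bound \eqref{eq:informal} is what $H$ gradients taken at a single point would give, and it is smaller than the bound of \cite{DD20} by a factor $Hd$. Theorem~\ref{thm:lower} is the lower bound. It also shows that the factor in parentheses enters the error of every aggregation rule.

For strongly-convex losses we allow any $H$, with a step-size that need not shrink as $H$ grows. Theorem~\ref{thm:conv} gives the resulting convergence guarantees. For problems that are symmetric about their minimizer, one round of communication gives a dimension-free corruption error (Corollary~\ref{cor:one}).

These upper bounds follow from the strong approximation in Theorem~\ref{thm:kmt}. Its proof first treats summands that have been padded with Gaussian noise. It then removes the padding in logarithmically many stages, each of which borrows the padding from summands made Gaussian in earlier stages.

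\subsection{Paper Organization}

Section~\ref{sec:setup} contains the model and the results. Section~\ref{sec:rage} states the strong approximation theorem and derives Theorem~\ref{thm:main} from it, and Section~\ref{sec:kmt} proves the approximation theorem. Convergence is proved in Section~\ref{sec:conv} and the lower bound in Section~\ref{sec:lower}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\nn{X}=(\E\|X\|^2)^{1/2}$. The distance $W_2$ is the infimum of $\nn{X-Y}$ over couplings, and $\KL$ is relative entropy; both are applied to random vectors through their laws. A vector $X$ is \emph{$a$-sub-Gaussian} if $\E e^{\ip uX}\le e^{a^2\|u\|^2/2}$ for all $u$. This implies $\E X=0$ and $\Cov X\preceq a^2I$. The letter $G$ denotes a standard Gaussian vector, and $c,C$ denote positive universal constants that may change from line to line.

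\section{Problem Setup and Our Results}\label{sec:setup}

\subsection{Assumptions}

Let $\xi_r(x;z)=\nabla f(x;z)-\nabla F_r(x)$ be the gradient noise. Let $g_r(x)$ be the average of $\nabla f(x;z)$ over $b$ fresh samples from $\mathcal D_r$. Each assumption is made for all $r$ and all $x,y\in\R^d$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\E_{z\sim\mathcal D_r}\|\nabla f(x;z)-\nabla f(y;z)\|^2\le L^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
There are $\chi\ge1$ and matrices $0\preceq\Sigma_r\preceq\sigma^2I$ such that
\[
\E e^{\ip u{\xi_r(x;z)}}\le e^{u^T\Sigma_ru/2}\quad\text{for all }u,\qquad\text{and}\qquad \Cov\xi_r(x;z)\succeq\Sigma_r/\chi .
\]
\end{assumption}

The noise may be discrete, may have dependent coordinates, and may vary with $x$ and $r$. The matrices $\Sigma_r$ are unknown and may be singular. If the noise is only known to be $\sigma$-sub-Gaussian, a client can add $\N(0,\sigma^2I)$ to each sample gradient. The assumption then holds with $\Sigma_r=2\sigma^2I$ and $\chi=2$.

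The next assumption is used for long rounds.

\begin{assumption}[Convexity and step-size]\label{as:convex}
$F_r$ is $\mu$-strongly convex for some $\mu\ge0$, and, with the same mini-batch at both points,
$\eta\,\E\|g_r(x)-g_r(y)\|^2\le\ip{\nabla F_r(x)-\nabla F_r(y)}{x-y}$.
\end{assumption}

By co-coercivity, the last inequality holds if the sample losses are convex and $L_{\max}$-smooth, $F_r$ is $L_F$-smooth, and $\eta\le1/(L_F+L_{\max}/b)$. Assumptions~\ref{as:smooth} and~\ref{as:convex} imply $\mu\le L$ and $\eta\mu\le1$.

\subsection{Adversary Model}

In each round the server selects $K$ clients. The adversary sees their samples and updates, and then replaces at most $\eps K$ of their reports by arbitrary vectors. It may pick different clients in different rounds. The server knows the scalar parameters that appear in our statements.

\subsection{Main Results}

We analyze Algorithm~\ref{alg:main}, which is the algorithm of \cite{DD20}. Following that paper, we call the filter of \cite{SCV18} RAGE, for robust accumulated gradient estimation. Its guarantee is recalled in Lemma~\ref{lem:scv}.

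\begin{algorithm}[h]
\caption{Local SGD with outlier filtering \cite{DD20}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,T/H-1$}
\STATE The server sends $x=x^{(j)}$ to a set $\cK$ of $K$ clients.
\STATE Client $r\in\cK$ sets $x_r^0=x$ and computes $x_r^{t+1}=x_r^t-\eta g_r(x_r^t)$ for $t=0,\dots,H-1$.
\STATE It reports $g_{r,\accu}=(x-x_r^H)/\eta$.
\STATE The server applies RAGE to the reports, obtains $\widehat g$, and sets $x^{(j+1)}=x-\eta\widehat g$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a round that starts at $x$, let $m_r(x)=\E g_{r,\accu}$. The server wants to estimate $m_\cK(x)=\frac1K\sum_{r\in\cK}m_r(x)$. We measure heterogeneity by the directional spread
\[
\kappa_\cK(x)^2=\lmax\Big(\frac1K\sum_{r\in\cK}\big(m_r(x)-m_\cK(x)\big)\big(m_r(x)-m_\cK(x)\big)^T\Big),
\]
which is zero when the clients have the same distribution. Define
\begin{equation}\label{eq:Lambda}
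h=\min\Big\{H,\,1+\Big\lfloor\frac1{\eta L}\Big\rfloor\Big\},\quad n=bh,\quad \theta=\min\{1,\eta L(H-1)\},\quad
\Lambda=1+\theta^2\chi^3\log^4(en)\,\frac dn .
\end{equation}
We call a round \emph{short} if $\eta L(H-1)\le1$. In that case $h=H$.

\begin{theorem}[Robust Accumulated Gradient Estimation]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Suppose that the round is short or that Assumption~\ref{as:convex} holds. Put $\bar H=\min\{H,1/(\eta\mu)\}$ under Assumption~\ref{as:convex}, and $\bar H=H$ otherwise.
\begin{enumerate}
\item {\bf Matrix concentration:} For every client $r$ and every starting point $x$,
\[
\lmax\big(\Cov g_{r,\accu}\big)\le\sigma_1^2:=C\,\frac{\bar H\sigma^2}{b}\,\Lambda .
\]
\item {\bf Outlier filtering:} Let $\delta\in(0,1)$ and $\ell=\log(4d/\delta)$, and suppose $\eps':=\eps+\ell/K\le1/16$. Given any $\kappa_1\ge\kappa_\cK(x)$, RAGE returns in polynomial time a vector $\widehat g$ such that, with probability at least $1-\delta$,
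\[
\|\widehat g-m_\cK(x)\|^2\le C\sigma_1^2\Big(\eps+\frac{d\ell}K\Big)+C\eps'\kappa_1^2 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge3$ and $0<\eps\le1/2$, and take any $K,b,H,\eta,L,\sigma$ for which the round is short. Put $\Lambda_0=1+\theta^2d/n$. There are two instances, each with identically distributed clients and satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} with $\chi=3$, such that for a round starting at $0$:
\begin{enumerate}
\item On the first instance, $\lmax(\Cov g_{r,\accu})\ge c\,\frac{H\sigma^2}b\Lambda_0$.
\item For every estimator $\widehat g$, there is an adversary on one of the two instances against which $\|\widehat g-m_\cK(0)\|^2\ge c\,\eps^2\,\frac{H\sigma^2}b\Lambda_0$ with probability at least $2/5$.
\end{enumerate}
\end{theorem}

In the next two statements, $x^*$ is a minimizer of $F$.

\begin{theorem}[Convergence]\label{thm:conv}
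Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Put $\ell=\log(4dT/(H\delta))$, and suppose that $\eps'=\eps+\ell/K$ is at most a small universal constant. Each of the following holds with probability at least $1-\delta$, where $\cK$ ranges over the sets that the server may select.
\begin{itemize}
\item {\bf Strongly-convex:} Let Assumption~\ref{as:convex} hold with $\eta\mu H\ge4$. If $\|x^{(0)}-x^*\|\le D$, $\eta\|m_\cK(x^*)\|\le\beta_*$ and $\eta\kappa_\cK(x^*)\le\kappa_*$, then
\[
\|x^{(T/H)}-x^*\|^2\le2e^{-\eta\mu T/2}D^2+C\varGamma_*,\qquad
\varGamma_*=\beta_*^2+\eps'\kappa_*^2+\frac{\eta\sigma^2\Lambda}{\mu b}\Big(\eps+\frac{d\ell}K\Big).
\]
\item {\bf Non-convex:} Let $\eta\le1/(HL)$. If $\|m_\cK(x)/H-\nabla F(x)\|\le\frac12\|\nabla F(x)\|+\beta$ and $\kappa_\cK(x)\le H\kappa$ for all $x$, then
\[
\frac HT\sum_{j<T/H}\|\nabla F(x^{(j)})\|^2\le\frac{4(F(x^{(0)})-F(x^*))}{\eta T}+C\varGamma,\qquad
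\varGamma=\beta^2+\eps'\kappa^2+\frac{\sigma^2\Lambda}{bH}\Big(\eps+\frac{d\ell}K\Big).
\]
\end{itemize}
\end{theorem}

Call the problem \emph{symmetric} if, at every client, the random functions $u\mapsto f(x^*+u;z)$ and $u\mapsto f(x^*-u;z)$ have the same law. An example is linear regression with a common parameter, an even loss, and label noise that is symmetric given the covariates. The covariate and noise distributions may differ between clients.

\begin{corollary}[One Round]\label{cor:one}
In the strongly-convex case of Theorem~\ref{thm:conv}, suppose that the problem is symmetric and $\eta=4\lambda/(\mu H)$ with $\lambda\ge1$. Then, with probability at least $1-\delta$,
\[
\|x^{(1)}-x^*\|^2\le2e^{-2\lambda}D^2+C\,\frac{\lambda\Lambda\sigma^2}{\mu^2bH}\Big(\eps+\frac{d\ell}K\Big).
\]
\end{corollary}

\subsection{Important Remarks About the Results}

\noindent{\bf The threshold.} For constant $\chi$, we have $\Lambda=O(1)$ as soon as $n\ge d\log^4(ed)$. In a short round, $n$ counts all the samples that a client uses, so $b=1$ is allowed. In a long round, $n\ge\max\{b,b/(\eta L)\}$. Theorem~\ref{thm:lower} shows that, for constant $\theta$, the threshold cannot be lowered by more than a logarithmic factor.

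\smallskip\noindent{\bf The approximation error.} The term $d\ell/K$ is, up to $\ell$, the sampling error of plain averaging. The terms $\beta_*$ and $\beta$ measure the bias of local SGD itself; $\beta_*$ is a version of the average drift at the optimum of \cite{Wang24}. They may depend on $d$, and we do not remove them, but they are present without any adversary. For example, when $K=R$ the expected adversary-free update is a contraction, so its fixed point is at distance at least $\frac12\eta\|m_\cK(x^*)\|$ from $x^*$. The terms that involve $\eps$ depend only on directional quantities. In Corollary~\ref{cor:one} the bias vanishes, and one round matches, up to logarithms, the rate $(\eps+d/K)/(bH)$ of the multi-round methods in \cite{Zhu23}.

\smallskip\noindent{\bf What is not settled.} The two covariance bounds match up to $\log^4n$. The two estimation bounds also differ in the power of $\eps$, as they do for this filter when $H=1$. We do not know whether the lower bound on the covariance in Assumption~\ref{as:noise} can be dropped without adding noise.

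\section{Robust Accumulated Gradient Estimation}\label{sec:rage}

We derive Theorem~\ref{thm:main} from the following result, which is proved in Section~\ref{sec:kmt}.

\begin{theorem}[Strong Approximation in High Dimensions]\label{thm:kmt}
Let $X_1,\dots,X_n$ be independent $1$-sub-Gaussian vectors in $\R^d$ with $\Cov X_i\succeq I/\chi$. They can be coupled with mutually independent vectors $Z_i\sim\N(0,\Cov X_i)$ so that
\[
\max_{k\le n}\ \E\Big\|\sum_{i\le k}(X_i-Z_i)\Big\|^2\le C\chi^3\,d\,\log^4(en).
\]
\end{theorem}

The factor $d$ is optimal. Sums of uniform points of $\{\pm1\}^d$ lie in $\mathbb Z^d$, and the matching Gaussian has mean-square distance at least $cd$ from this lattice. Sub-Gaussianity cannot be replaced by the bound $\|X_i\|\le\sqrt d$. If $X_i$ is uniform on $\{\pm\sqrt d\,e_j\}_{j\le d}$, the same argument gives error $cd^2$ for $n\ge d$ (compare \cite{Zhai18}).

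\subsection{Matrix Concentration}

Fix a client and drop the index $r$. We first treat a short round. The second bound below covers all Lipschitz functions, which will let us join short pieces into a long round.

\begin{lemma}\label{lem:short}
Let $g$ be the gradient accumulated over $k$ steps from a fixed point $x^0$, where $\vartheta:=\eta L(k-1)\le1$. Put $s^2=k\sigma^2/b$ and $\mathcal E^2=\chi^3\log^4(ebk)\,\sigma^2d/b^2$. For every unit vector $v$ and every $1$-Lipschitz $\phi:\R^d\to\R$,
\[
\Var\ip vg\le C(s^2+\vartheta^2\mathcal E^2),\qquad \Var\phi(g)\le C(s^2+\mathcal E^2).
\]
\end{lemma}

\begin{proof}
\emph{The trajectory as a function of the noise path.}
For $w=(w_0,\dots,w_k)$ with $w_0=0$, define
\[
x^t(w)=x^0-\eta\sum_{j<t}\nabla F(x^j(w))-\eta w_t,\qquad \Psi(w)=\sum_{t<k}\nabla F(x^t(w)).
\]
Given two paths, let $a_t=\|\sum_{j<t}(\nabla F(x^j(w))-\nabla F(x^j(w')))\|$. Since $\nabla F$ is $L$-Lipschitz, $a_{t+1}\le(1+\eta L)a_t+\eta L\|w_t-w'_t\|$. As $(1+\eta L)^{k-1}\le e$, this gives
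\begin{equation}\label{eq:Psi}
\|\Psi(w)-\Psi(w')\|\le e\eta L\sum_{t=1}^{k-1}\|w_t-w'_t\|.
\end{equation}
Let $x^t$ be the SGD iterates, let $\xi^t(\cdot)$ be the average noise of the $t$-th mini-batch, and put $M_t=\sum_{j<t}\xi^j(x^j)$. Then $x^t=x^t(M)$ and
\begin{equation}\label{eq:split}
g=M_k+\Psi(M).
\end{equation}
The process $M$ is a martingale with $\Cov M_t\preceq(t\sigma^2/b)I$.

\emph{Making the increments independent.}
Let $\bar x^t=x^t(0)$ be the noiseless trajectory. For $t\le k-1$,
\[
\nn{x^t-\bar x^t}\le\eta\sigma\sqrt{(k-1)d/b}+\eta L\sum_{j<t}\nn{x^j-\bar x^j},
\]
so $\nn{x^t-\bar x^t}\le e\eta\sigma\sqrt{(k-1)d/b}$ by Gr\"onwall's inequality. Put $\bar M_t=\sum_{j<t}\xi^j(\bar x^j)$. Then $M-\bar M$ is a martingale whose first increment is zero. By Assumption~\ref{as:smooth}, for $t\le k$,
\begin{equation}\label{eq:freeze}
\E\|M_t-\bar M_t\|^2\le\frac{L^2}b\sum_{j=1}^{k-1}\E\|x^j-\bar x^j\|^2\le\frac{e^2\sigma^2d}{b^2}.
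\end{equation}

\emph{Making the increments Gaussian.}
The vectors $b\bar M_t$ are partial sums of $bk$ independent noise vectors. These lie in the range of $\Sigma_r$. After multiplication by $\Sigma_r^{-1/2}$ on that range, they satisfy the hypotheses of Theorem~\ref{thm:kmt}. We apply the theorem, multiply back, and use \eqref{eq:freeze}. On an enlarged probability space we obtain a path $V_t=\sum_{j<t}C_j^{1/2}G_j$ with
\[
\max_{t\le k}\nn{M_t-V_t}\le C\mathcal E .
\]
Here the $G_j$ are independent standard Gaussians, and the matrices $C_j\preceq(\sigma^2/b)I$ are deterministic. By \eqref{eq:Psi}, $\nn{\Psi(M)-\Psi(V)}\le C\vartheta\mathcal E$.

Each $V_t$ is an $s$-Lipschitz function of $(G_0,\dots,G_{k-1})$, so $\Psi(V)$ is $e\vartheta s$-Lipschitz by \eqref{eq:Psi}. By the Gaussian Poincar\'e inequality, an $a$-Lipschitz real function of a standard Gaussian vector has variance at most $a^2$. Using \eqref{eq:split} and the triangle inequality for standard deviations,
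\[
\sqrt{\Var\ip vg}\le\sqrt{\Var\ip v{M_k}}+\sqrt{\Var\ip v{\Psi(V)}}+C\vartheta\mathcal E\le(1+e)s+C\vartheta\mathcal E .
\]
Likewise $\phi(V_k+\Psi(V))$ has variance at most $(1+e)^2s^2$, and it is within $C\mathcal E$ of $\phi(g)$ in $L^2$.
\end{proof}

We can now prove the first part of Theorem~\ref{thm:main}. For a short round it is the first bound of Lemma~\ref{lem:short} with $k=H$. Under Assumption~\ref{as:convex} we also use $H\le1+1/(\eta L)\le2/(\eta\mu)$, so that $H\le2\bar H$.

Suppose that the round is not short. Then $\theta=1$ and Assumption~\ref{as:convex} holds. Expanding the square gives
\begin{equation}\label{eq:contract}
\E\|x-\eta g_r(x)-y+\eta g_r(y)\|^2\le(1-\eta\mu)\|x-y\|^2 .
\end{equation}
We use the standard variance decomposition for a contracting Markov chain (see, e.g., \cite{Ollivier09}). Fix a unit vector $v$ and put $t_i=\max\{H-ih,0\}$. For $0\le i<\lceil H/h\rceil$, let $\phi_i(x)$ be the expectation of $\ip v{x^H}$ when SGD is started from $x$ at time $t_i$. By \eqref{eq:contract}, $\phi_i$ is $e^{-\eta\mu ih/2}$-Lipschitz. The law of total variance and the second bound of Lemma~\ref{lem:short} give
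\[
\Var\ip v{x^H}=\sum_i\E\Var\big(\phi_i(x^{t_i})\mid x^{t_{i+1}}\big)\le C\eta^2\,\frac{h\sigma^2}b\,\Lambda\sum_{i<\lceil H/h\rceil}e^{-\eta\mu ih}.
\]
The last sum is at most $2H/h$. Since $\eta\mu h\le2$, it is also at most $3/(\eta\mu h)$. Dividing by $\eta^2$ completes the proof. \qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:main}}

\begin{lemma}[{\cite[Proposition 16]{SCV18}}]\label{lem:scv}
Suppose we are given $K$ vectors and a number $\sigma_0$. Suppose that some subset $\cS$ of $(1-\tilde\eps)K$ of the vectors, with $\tilde\eps\le1/4$, has empirical covariance at most $\sigma_0^2I$. Then RAGE finds in polynomial time a vector within $C\sigma_0\sqrt{\tilde\eps}$ of the mean of $\cS$.
\end{lemma}

We find such a subset by truncation. Let $u_r=(g_{r,\accu}-m_r)/\sigma_1$, so that $\Cov u_r\preceq I$. Put $B=d/\eps'$ and $\tilde u_r=u_r\mathbf 1\{\|u_r\|^2\le B\}$. A client is truncated with probability at most $\eps'$, so $\|\E\tilde u_r\|\le\sqrt{\eps'}$ by the Cauchy--Schwarz inequality. Since $\eps'K\ge\ell$, the scalar Chernoff bound and the matrix Chernoff and Bernstein bounds \cite{Tropp12} give
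\[
\#\{r:\tilde u_r\ne u_r\}\le3\eps'K,\qquad
\lmax\Big(\sum_r\tilde u_r\tilde u_r^T\Big)\le2K+B\ell,\qquad
\Big\|\sum_r(\tilde u_r-\E\tilde u_r)\Big\|\le3\sqrt{Kd\ell}.
\]
These fail with probabilities at most $e^{-\ell}$, $de^{-\ell}$ and $(d+1)e^{-\ell}$, whose sum is at most $\delta$. Assume that all three hold, and put
\[
y_r=m_r-m_\cK+\sigma_1\tilde u_r,\qquad \sigma_0^2=3\kappa_1^2+3\sigma_1^2\Big(2+\frac{d\ell}{\eps'K}\Big).
\]
Then $\frac1K\sum_ry_ry_r^T\preceq\frac23\sigma_0^2I$ and $\|\frac1K\sum_ry_r\|\le C\sigma_0\sqrt{\eps'}$.

Let $\cS$ consist of $\lceil(1-4\eps')K\rceil\ge3K/4$ clients that are neither corrupted nor truncated. Their reports are $m_\cK+y_r$, so their empirical covariance is at most $\sigma_0^2I$. By Cauchy--Schwarz, $\|\frac1K\sum_{r\notin\cS}y_r\|\le2\sigma_0\sqrt{\eps'}$. Hence their mean is within $C\sigma_0\sqrt{\eps'}$ of $m_\cK$. Lemma~\ref{lem:scv} now gives $\|\widehat g-m_\cK\|^2\le C\sigma_0^2\eps'$, which is the claimed bound. \qed

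\section{Proof of the Strong Approximation Theorem}\label{sec:kmt}

We use two classical facts.
\begin{itemize}
\item \emph{Caffarelli's contraction theorem} \cite{Caffarelli00}. A density proportional to $e^{-\|y\|^2/2-V(y)}$, with $V$ convex, is the image of $\N(0,I)$ under a $1$-Lipschitz map.
\item \emph{Talagrand's transport inequality} \cite{Talagrand96}. For every law $\nu$, we have $W_2^2(\nu,\N(0,vI))\le2v\KL(\nu\,\|\,\N(0,vI))$.
\end{itemize}
Our starting point is the following lemma, which comes from \cite{vH25,HST26}. Appendix~\ref{app:completion} proves it in this form.

\begin{lemma}[Gaussian completion]\label{lem:complete}
There is a universal $a_0\in(0,1/2]$ with the following property. Every finitely supported $a_0$-sub-Gaussian vector $X$ can be coupled with a vector $Y$ such that $X+Y\sim\N(0,I)$ and $\E[Y\mid X]=0$. Moreover, given $X=x$, the density of $Y$ is proportional to $e^{-\|y\|^2/2-V_x(y)}$ with $V_x$ convex.
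\end{lemma}

We multiply the vectors in Theorem~\ref{thm:kmt} by $a_0$. From now on they are $a_0$-sub-Gaussian, and $\Sigma_i:=\Cov X_i$ satisfies $(a_0^2/\chi)I\preceq\Sigma_i\preceq I/4$. The \emph{padded} summand $\widetilde X_i$ is the sum of $X_i$ and an independent $\N(0,3I-\Sigma_i)$ vector.

\subsection{A Central Limit Theorem for Padded Summands}

The completions $Y_i$ turn $\sum_iX_i$ into an exact Gaussian, but they depend on the $X_i$. We show that their sum is close to a Gaussian that does not.

\begin{lemma}\label{lem:clt}
For any $m$ of the summands, $\KL\big(\sum_i\widetilde X_i\,\big\|\,\N(0,3mI)\big)\le d/(8m)$.
\end{lemma}

\begin{proof}
Let $Z\sim\N(0,\sum_i(2I-\Sigma_i))$ be independent of the $X_i$. We claim that
\begin{equation}\label{eq:w2}
W_2^2\Big(\sum_iX_i+Z,\ \N(0,2mI)\Big)\le\frac d4 .
\end{equation}
The lemma follows by adding independent $\N(0,mI)$ noise to both laws. Indeed, joint convexity of relative entropy gives $\KL(P+\sqrt mG\,\|\,P'+\sqrt mG)\le W_2^2(P,P')/(2m)$ for $G$ independent of $P$ and $P'$.

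It suffices to prove \eqref{eq:w2} for finitely supported $X_i$. Conditional expectations of $X_i$ on finite $\sigma$-fields are $a_0$-sub-Gaussian by Jensen's inequality, and they approximate $X_i$ in $L^2$. The bound \eqref{eq:w2} passes to such limits.

Let $B^0,\dots,B^m$ be independent standard Brownian motions in $\R^d$, independent of the $X_i$. We work in their filtration, with all the $X_i$ revealed at time $0$. By Lemma~\ref{lem:complete} and Caffarelli's theorem, the completions can be realized as $Y_i=\Phi_{i,X_i}(B_1^i)$, where each map $\Phi_{i,x}$ is $1$-Lipschitz and $\E\Phi_{i,x}(G)=0$. By It\^o's formula,
\[
Y_i=\int_0^1A_{i,t}\,dB^i_t ,
\]
where $A_{i,t}$ is the Jacobian of $y\mapsto\E_G\Phi_{i,X_i}(y+\sqrt{1-t}\,G)$ at $B_t^i$. These matrices have operator norm at most $1$, and they are independent for different $i$. Put
\[
U_t=\sqrt m\,B^0_t+\sum_i\int_0^tA_{i,u}\,dB^i_u,\qquad Q_t=mI+\sum_iA_{i,t}A_{i,t}^T .
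\]
Then $\sum_iX_i+U_1\sim\N(0,2mI)$.

By L\'evy's characterization, $B_t=\int_0^tQ_u^{-1/2}dU_u$ is a Brownian motion in our filtration. It is therefore independent of the $X_i$. Since $\Cov Y_i=I-\Sigma_i$, we have $\int_0^1\E Q_t\,dt=\sum_i(2I-\Sigma_i)$. So we may take $Z=\int_0^1(\E Q_t)^{1/2}dB_t$. As $U_1=\int_0^1Q_t^{1/2}dB_t$, the left side of \eqref{eq:w2} is at most
\[
\E\|U_1-Z\|^2=\int_0^1\E\|E_t\|_F^2\,dt,\qquad E_t:=Q_t^{1/2}-(\E Q_t)^{1/2}.
\]
Take the inner product of the identity $Q_t-\E Q_t=Q_t^{1/2}E_t+E_t(\E Q_t)^{1/2}$ with $E_t$. Since $Q_t\succeq mI$, this gives $2\sqrt m\|E_t\|_F\le\|Q_t-\E Q_t\|_F$. By independence,
\[
\E\|Q_t-\E Q_t\|_F^2\le\sum_i\E\|A_{i,t}A_{i,t}^T\|_F^2\le md .
\]
This proves \eqref{eq:w2}.
\end{proof}

\subsection{Strong Approximation for Padded Summands}

The dyadic scheme needs the conditional law of one half of a sum given the whole sum. The chain rule for relative entropy supplies this from Lemma~\ref{lem:clt}.

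\begin{lemma}\label{lem:dyadic}
Any $m=2^j$ padded summands $\widetilde X_1,\dots,\widetilde X_m$ can be coupled with i.i.d.\ vectors $\widetilde Z_i\sim\N(0,3I)$ so that $\nn{\sum_{i\le k}(\widetilde X_i-\widetilde Z_i)}\le(j+1)\sqrt d$ for all $k\le m$.
\end{lemma}

\begin{proof}
For a dyadic interval $J\subseteq\{1,\dots,m\}$, let $S_J=\sum_{i\in J}\widetilde X_i$. If $J$ has halves $J'$ and $J''$, let $\Delta_J=S_{J'}-S_{J''}$. Write $S$ for the total sum. For Gaussian summands, $S_J$ and $\Delta_J$ would be independent with law $\gamma_J=\N(0,3|J|I)$. The pair $(S_J,\Delta_J)$ is an invertible linear image of the independent pair $(S_{J'},S_{J''})$. By the chain rule and Lemma~\ref{lem:clt},
\[
\E\KL\big(\operatorname{law}(\Delta_J\mid S_J)\,\|\,\gamma_J\big)\le\KL\big((S_J,\Delta_J)\,\|\,\gamma_J\otimes\gamma_J\big)\le\frac d{2|J|}.
\]
Given $S_J$, couple $\Delta_J$ optimally with a vector $\widehat\Delta_J$ of conditional law $\gamma_J$, using fresh randomness for each $J$. The transport inequality gives $\E\|\Delta_J-\widehat\Delta_J\|^2\le3d$. In the same way, couple $S$ with $\widehat S\sim\N(0,3mI)$ so that $\E\|S-\widehat S\|^2\le3d/4$.

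The hatted vectors are independent. To see this, list $\widehat S$ first and then the intervals by decreasing length. Every vector listed before $\widehat\Delta_J$ is a function of $S_J$, the summands outside $J$, and the earlier auxiliary randomness. Given all of these, $\widehat\Delta_J$ has law $\gamma_J$.

The vectors $S$ and $\Delta_J$ form the Haar transform of $(\widetilde X_i)$. Let $(\widetilde Z_i)$ be the inverse Haar transform of the hatted vectors. By orthogonality, the $\widetilde Z_i$ are i.i.d.\ $\N(0,3I)$. We have
\[
\sum_{i\le k}(\widetilde X_i-\widetilde Z_i)=\frac km(S-\widehat S)+\sum_Jc_{J,k}(\Delta_J-\widehat\Delta_J),
\qquad c_{J,k}=\frac{|J'\cap[1,k]|-|J''\cap[1,k]|}{|J|}.
\]
Here $0\le c_{J,k}\le1/2$, and $c_{J,k}\ne0$ for at most one interval of each length. So the $L^2$ norm is at most $(j+1)\sqrt{3d}/2$.
\end{proof}

\subsection{Removing the Padding}

Let $\tau=\lceil3\chi/a_0^2\rceil$, so that any $\tau$ of the matrices $\Sigma_i$ sum to at least $3I$. Let $p\ge0$ be the least integer with $\tau2^p\ge n$. By appending $\N(0,a_0^2I)$ summands, we may assume $n=\tau2^p$. Divide the indices into $2^p$ consecutive \emph{groups} of size $\tau$.

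A \emph{hybrid} is a sequence of independent vectors whose $i$-th entry has either the law of $X_i$ or the law $\N(0,\Sigma_i)$. In the second case we call the index $i$ \emph{converted}. The \emph{cost} of a coupling of two hybrids is the largest $L^2$ distance between corresponding partial sums. Successive couplings can be glued together, and the cost of the result is at most the sum of the costs. We will pass from the hybrid with no converted index to the one with all indices converted.

First convert the first group, by replacing its entries with independent Gaussians. This costs at most $\sqrt{\tau d}$. Then run phases $j=0,\dots,p-1$. In phase $j$, divide the groups into $2^j$ consecutive \emph{windows} of equal size. At the start of the phase, the first group of each window has been converted. During the phase we convert the first group of the second half of each window. This restores the invariant for phase $j+1$, and after the last phase every group is converted.

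A phase consists of $\tau$ stages, and a stage converts one index in every window at once. Fix a stage. In window $w$, let $i_w$ be the index to be converted, and let $P_w$ consist of $i_w$ and the first group of the window. Let $T_w$ and $T'_w$ be the sums of the entries indexed by $P_w$ before and after the stage.

The entries of the first group are Gaussian, with total covariance at least $3I$. They can therefore supply the padding of $X_{i_w}$. That is, with independent vectors $N_w\sim\N(0,\sum_{i\in P_w}\Sigma_i-3I)$,
\[
(T_w)_w\overset{\mathrm{law}}=(\widetilde X_{i_w}+N_w)_w,\qquad (T'_w)_w\overset{\mathrm{law}}=(\widetilde Z_w+N_w)_w ,
\]
where the $\widetilde Z_w$ are i.i.d.\ $\N(0,3I)$. Couple $(\widetilde X_{i_w})_w$ with $(\widetilde Z_w)_w$ by Lemma~\ref{lem:dyadic}, and use the same $N_w$ on both sides. On each side, draw the entries indexed by $P_w$ from their conditional law given their sum. Draw all other entries independently, and let the two sides share them. This is a coupling of the hybrids before and after the stage.

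Consider a partial sum that ends in window $w$. The earlier windows contribute $\sum_{w'<w}(T_{w'}-T'_{w'})$ to the difference, and this has $L^2$ norm at most $p\sqrt d$. Window $w$ contributes, on each side, a sum of at most $\tau+1$ independent centered entries. Each of these two sums has $L^2$ norm at most $\frac12\sqrt{(\tau+1)d}$. Hence a stage costs at most $(p+\sqrt{\tau+1})\sqrt d$.

There are $\tau p$ stages, so the total cost is at most
\[
\sqrt{\tau d}+\tau p\,(p+\sqrt{\tau+1})\sqrt d\le C\chi^{3/2}(p+1)^2\sqrt d .
\]
Since $p+1\le C\log(en)$ for the original $n$, dividing by $a_0$ and squaring proves Theorem~\ref{thm:kmt}. \qed

\section{Convergence Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

We apply Theorem~\ref{thm:main} in each round, conditionally on the past, with failure probability $\delta H/T$. We work on the event that no round fails.

\smallskip\noindent{\bf Strongly-convex case.} Put $q=e^{-\eta\mu H/2}$. By \eqref{eq:contract}, the expected local model $x\mapsto x-\eta m_r(x)$ is a $q$-Lipschitz map. If $\|x^{(j)}-x^*\|\le D_j$, it follows that
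\[
\|x^{(j)}-\eta m_\cK(x^{(j)})-x^*\|\le qD_j+\beta_*,\qquad \eta\kappa_\cK(x^{(j)})\le\kappa_*+qD_j .
\]
The server runs RAGE with $\kappa_1=(\kappa_*+qD_j)/\eta$. Since $\eta^2\sigma_1^2\le C\eta\sigma^2\Lambda/(\mu b)$, Theorem~\ref{thm:main} gives
\[
\|x^{(j+1)}-x^*\|\le(1+C\sqrt{\eps'})\,qD_j+C\sqrt{\varGamma_*}.
\]
For small $\eps'$, the coefficient of $D_j$ is at most $2q\le e^{-\eta\mu H/4}\le1/e$. We may therefore take $D_0=D$ and $D_{j+1}=e^{-\eta\mu H/4}D_j+C\sqrt{\varGamma_*}$, a sequence that the server can compute. Unrolling this recurrence and squaring gives the claim.

\smallskip\noindent{\bf Non-convex case.} The server uses $\kappa_1=H\kappa$. Write $\widehat g/H=\nabla F(x^{(j)})+u$. Theorem~\ref{thm:main} and the hypothesis on $m_\cK$ give $\|u\|^2\le\frac12\|\nabla F(x^{(j)})\|^2+C\varGamma$. Since $F$ is $L$-smooth and $\eta H\le1/L$,
\[
F(x^{(j+1)})-F(x^{(j)})\le\frac{\eta H}2\big(\|u\|^2-\|\nabla F(x^{(j)})\|^2\big)\le-\frac{\eta H}4\|\nabla F(x^{(j)})\|^2+C\eta H\varGamma .
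\]
Summing over $j$ gives the claim. \qed

\smallskip\noindent{\bf Proof of Corollary~\ref{cor:one}.} If local SGD starts at $x^*$, then $x_r^t-x^*$ has a symmetric law for every $t$, by induction. So $m_r(x^*)=0$ for all $r$. Apply Theorem~\ref{thm:conv} with $T=H$ and $\beta_*=\kappa_*=0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put
\[
k=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad s=\frac{\sigma\sqrt n}b,\qquad \alpha=\frac1{400},\qquad \rho=\frac{\alpha\theta\sigma\sqrt k}b,\qquad \gamma=\frac\eps{4\sqrt n}.
\]
Then $\max\{s,\rho\}^2\ge c\,H\sigma^2\Lambda_0/b$. Let $g_0$ be the first coordinate of the accumulated gradient, and $e_0$ the first basis vector. We construct two instances with three properties:
\begin{enumerate}
\item[(i)] On the first instance, $\Var g_0\ge c\max\{s,\rho\}^2$.
\item[(ii)] The two values of $\E g_0$ differ by at least $c\eps\max\{s,\rho\}$.
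\item[(iii)] The two laws of a client's $n$ samples are within total variation distance $\eps/5$.
\end{enumerate}
Property (i) is the first part of the theorem. For the second part, couple the two instances maximally at each client. By Markov's inequality, at most $\eps K$ clients differ with probability at least $4/5$. In that event the adversary can make the reports on the second instance equal to the uncorrupted reports on the first. One output cannot be closer than half the gap in (ii) to both means, so the two error probabilities sum to at least $4/5$.

If $\rho<20s$, take $f(x;z)=\ip zx$ with $z\sim\N(0,\sigma^2I)$ or $z\sim\N(\gamma\sigma e_0,\sigma^2I)$. Then $\Var g_0=s^2$, the gap is $\eps s/4$, and (iii) holds. From now on assume $\rho\ge20s$, which forces $H\ge2$.

\smallskip\noindent{\bf The instances.} Write $x=(x_0,y,y')\in\R\times\R^k\times\R^k$. If $d$ is even, the remaining coordinate only receives independent $\N(0,\sigma^2)$ noise, and we ignore it. Let
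\[
P(x)=x_0(\|y\|^2-\|y'\|^2),\qquad \psi(x)=P(x)/\|x\|,\qquad \psi(0)=0 .
\]
The norms of $P$, $\nabla P$ and $\nabla^2P$ are at most $\|x\|^3$, $3\|x\|^2$ and $6\|x\|$. By the product rule, $\nabla\psi$ is $14$-Lipschitz. It is also even and positively homogeneous of degree one.

Take $f(x;z)=\alpha L\psi(x)+\sigma\ip zx$. To draw $z$, first draw a sign $\omega$. The first coordinate of $z$ is standard Gaussian. If $\omega=1$, the block $y$ of $z$ is standard Gaussian and the block $y'$ is zero; if $\omega=-1$, the roles are exchanged. The sign has mean $0$ on the first instance and mean $\gamma$ on the second. Both instances have $F=\alpha L\psi$, and both satisfy the assumptions with $\Sigma_r=\sigma^2I$ and $\chi=3$.

The likelihood ratio of $n$ samples is $\mathcal L=\prod_i(1+\gamma\omega_i)$. All $L^2$ norms below refer to the first instance. We have
\begin{equation}\label{eq:lr}
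\nn{\mathcal L-1}^2=(1+\gamma^2)^n-1\le2n\gamma^2=\eps^2/8,
\end{equation}
which gives (iii).

\smallskip\noindent{\bf The accumulated gradient.} Let $V_m$ and $\Omega_m$ be the sums of the first $m$ samples and of the first $m$ signs. Given the signs, the two blocks of $V_m$ are $\N(0,m_\pm I)$ with $m_\pm=(m\pm\Omega_m)/2$. Obtain $V_m^\circ$ from $V_m$ by setting the first coordinate to zero and rescaling the blocks to have norms $\sqrt{km_\pm}$. Since $\E(\|G\|-\sqrt k)^2\le2$ in $\R^k$, we have $\E\|V_m-V_m^\circ\|^2\le3m$. Direct differentiation gives $\nabla\psi(V^\circ_m)=\sqrt{k/m}\,\Omega_me_0$. Hence, for $1\le m\le n$,
\begin{equation}\label{eq:lin}
\nn{\nabla\psi(V_m)-\sqrt{k/m}\,\Omega_me_0}\le25\sqrt n .
\end{equation}

The local iterates are $x^t=-\frac{\eta\sigma}bV_{tb}-\eta\sum_{j<t}\nabla F(x^j)$, and $\nabla F(x^0)=0$. For $1\le t\le H-1$, let
\[
u_t=\nabla F\Big(-\frac{\eta\sigma}bV_{tb}\Big)=\frac{\alpha L\eta\sigma}b\nabla\psi(V_{tb}),\qquad U=\max_t\nn{u_t}.
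\]
By \eqref{eq:lin}, $(H-1)U\le\rho+25\alpha s$. Smoothness and $\theta\le1$ give $\nn{\nabla F(x^t)-u_t}\le14\alpha\max_{j<H}\nn{\nabla F(x^j)}$. It follows that this maximum is at most $2U$, and so $\nn{\nabla F(x^t)-u_t}\le28\alpha U$.

Now define $\mathcal R$ by
\[
g_0=\rho\,\Xi+\mathcal R,\qquad \Xi=\frac1{H-1}\sum_{t=1}^{H-1}\frac{\Omega_{tb}}{\sqrt{tb}} .
\]
The remainder $\mathcal R$ consists of the summed noise in the first coordinate, the errors in \eqref{eq:lin}, and the differences $\nabla F(x^t)-u_t$. Therefore
\[
\nn{\mathcal R}\le s+25\alpha s+28\alpha(\rho+25\alpha s)\le2s+28\alpha\rho\le0.17\rho .
\]
The mean of $\Xi$ is zero on the first instance. On the second it is at least $\gamma\sqrt n/2=\eps/8$, because $\sqrt{t/H}\ge t/H$. By \eqref{eq:lr} and Cauchy--Schwarz, the mean of $\mathcal R$ changes by at most $0.17\rho\eps/\sqrt8<\rho\eps/16$. So the means of $g_0$ differ by at least $\rho\eps/16$, which is (ii). This difference is also at most $\nn{\mathcal L-1}\sqrt{\Var g_0}$. Hence $\Var g_0\ge\rho^2/32$, which is (i). \qed

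\appendix

\section{Omitted Details from Section~\ref{sec:kmt}}\label{app:completion}

We prove Lemma~\ref{lem:complete}. The first step is the argument of Liu and van Handel \cite{vH25}, and the second is a form of the coupling of \cite{HST26}. The only outside input is Talagrand's comparison theorem, a consequence of \cite{Talagrand87}. It states that there is a universal $c_0\ge1$ such that
\[
\E\max_{t\in\mathcal T}\ip tX\le c_0\,\E\max_{t\in\mathcal T}\ip tG
\]
for every $1$-sub-Gaussian $X$, in any dimension, and every finite set $\mathcal T$.

\smallskip\noindent{\bf Convex order.} Let $X$ be $1$-sub-Gaussian, and let $\varphi(x)=\max_j(a_j+\ip{t_j}x)$ be a maximum of finitely many affine functions. We claim that
\begin{equation}\label{eq:cx}
\E\varphi(X)\le\E\varphi(c_0G).
\end{equation}
Let $J(x)$ be the least maximizing index, and fix $\zeta>0$. Let $\mathcal J_N$ be the set of sequences $(j_1,\dots,j_N)$ whose empirical distribution is within $\ell_1$ distance $\zeta$ of the law of $J(X)$. The concatenation of independent copies $X_1,\dots,X_N$ is $1$-sub-Gaussian, so
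\[
\frac1N\E\max_{\mathcal J_N}\sum_i\ip{t_{j_i}}{X_i}\le\frac1N\E\max_{\mathcal J_N}\sum_i\ip{t_{j_i}}{c_0G_i}.
\]
The sequence $(J(X_i))_i$ lies in $\mathcal J_N$ with probability tending to one. The complementary event contributes $o(1)$ to the left side, by Cauchy--Schwarz. So the left side is at least $\E\varphi(X)-\E a_{J(X)}-o(1)$. Since $\ip{t_j}{c_0G_i}\le\varphi(c_0G_i)-a_j$, the right side is at most $\E\varphi(c_0G)-\E a_{J(X)}+\zeta\max_j|a_j|$. Letting $N\to\infty$ and then $\zeta\to0$ proves \eqref{eq:cx}.

\smallskip\noindent{\bf The coupling.} Put $a_0=1/(2c_0)$. Let $X$ be $a_0$-sub-Gaussian, taking finitely many values $x_j$ with probabilities $p_j>0$. By \eqref{eq:cx}, $\E\varphi(2X)\le\E\varphi(G)$ for every $\varphi$ as above. For a tuple $l=(l_j)$ of affine functions, define
\[
\mathcal F(l)=\E\log\sum_jp_je^{l_j(G)}-\sum_jp_jl_j(x_j).
\]
Since $\E X=\E G=0$, adding the same affine function to every $l_j$ does not change $\mathcal F$. We may therefore minimize over the subspace on which $\sum_jp_jl_j\equiv0$.

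On this subspace, $\varphi=\max_jl_j$ is nonnegative, and $\E\varphi(G)>0$ unless $l=0$. By continuity and homogeneity, $\E\varphi(G)\to\infty$ as $l\to\infty$. Also,
\[
\sum_jp_jl_j(x_j)=\tfrac12\sum_jp_jl_j(2x_j)\le\tfrac12\E\varphi(2X)\le\tfrac12\E\varphi(G).
\]
Hence $\mathcal F(l)\ge\log\min_jp_j+\frac12\E\varphi(G)$, and $\mathcal F$ attains its minimum.

At a minimizer, put $\pi_j(y)=p_je^{l_j(y)}/\sum_ip_ie^{l_i(y)}$. The first-order conditions are
\[
\E\pi_j(G)=p_j,\qquad \E[\pi_j(G)\,G]=p_jx_j .
\]
Draw $G$, set $X=x_j$ with probability $\pi_j(G)$, and let $Y=G-X$. Then $X$ has the required law, $X+Y=G$, and $\E[Y\mid X]=0$. Given $X=x_j$, the density of $Y$ is proportional to $e^{-\|y+x_j\|^2/2}\pi_j(y+x_j)$. This has the required form, because $\pi_j$ is log-concave. \qed

\end{document}
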